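\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A short proof of the asymptotics of MLE for stable laws]
{A short proof of the asymptotics of maximum likelihood estimation
for stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Matsui's theorem that the maximum likelihood
estimator of the four parameters of a stable law, in the continuous
parameterization, is consistent and asymptotically normal. The tail bounds
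for derivatives of the density, which are the hard part, are obtained without
calculating these derivatives. All of them are bounded, the average of the
density over the parameters is controlled by a tail probability, and Taylor's
formula interpolates between the two facts. No series expansion of the
density, contour integral or second parameterization is needed, and
$\alpha=1$ is not a separate case.
\end{abstract}

\maketitle

\section{Introduction}

Stable laws are the limits of normalized sums of i.i.d.\ random variables and
are a basic model for skewed, heavy tailed data. They are specified by their
characteristic functions (ch.f.'s), and with few exceptions their densities
are not explicit. The regularity conditions of likelihood theory therefore
have to be verified indirectly.

Among the many parameterizations (see \cite{zolotarev}) we consider that of
Nolan \cite{nolan}, called $(M_0)$ in \cite{matsui}. It gives a
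location-scale family which is continuous in all four parameters, also where
the index $\alpha$ passes through $1$.

The asymptotic theory of the maximum likelihood estimator (MLE) goes back to
DuMouchel \cite{dumouchel}. He used series expansions of the density in a
version of Zolotarev's $(B)$ form, which is discontinuous at $\alpha=1$.
Matsui \cite[Theorem 3.1]{matsui} obtained consistency and asymptotic
normality on the whole interior of the $(M_0)$ parameter space. Most of his
proof concerns the tails of the first and second derivatives of the density.
For $\alpha<1$ they are found by contour integration in the $(B)$ form, and
for $\alpha>1$ by Zolotarev's duality; each derivative is then converted to
the $(M_0)$ form. The case $\alpha=1$ takes another contour integral and a
cancellation of diverging terms. Later studies of related models, such as
\cite{kawamo:masuda}, quote tail bounds of this kind from the literature, and
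we know of no other proof of the theorem.

In this paper we replace that analysis by one observation. For fixed $x$,
regard the density $f(x;\theta)$ as a function of the parameter $\theta$. Its
derivatives of every order are bounded uniformly in $x$, by Fourier inversion.
Its integral in $\theta$ is small for large $|x|$, because integrating over
the scale turns a density into a tail integral. But a function with small
$L^1$ norm and bounded high derivatives has small low derivatives. Together
with a lower bound for $f$, this shows that all derivatives of $\log f$ grow
more slowly than any power of $|x|$, locally uniformly in $\theta$. The
classical arguments of Wald \cite{wald} and Cram\'er \cite{cramer} then apply.

The tools are known. The interpolation inequality is of Landau--Kolmogorov and
Gagliardo--Nirenberg type \cite{nirenberg}. Deriving the decay of a density
and of its spatial derivatives from smoothness and moment bounds is familiar
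in Malliavin calculus, see e.g.\ \cite{bally:caramellino}. Bounding a density
from below by splitting off a compound Poisson variable is a standard device
for L\'evy processes, see e.g.\ \cite{lezaj}. The idea of reading the
nonsingularity of the Fisher information from the ch.f.\ is taken from
\cite{dumouchel,matsui}. Our contribution is to interpolate in the parameter
after averaging over the scale, which removes the need for any asymptotic
analysis of stable densities.

Section \ref{sec:prelim} contains the bounds for the density and the scores.
The theorem is stated and proved in Section \ref{sec:main}, and Section
\ref{sec:disc} compares the estimates with earlier ones. The appendix deals
with a true parameter on the boundary of the set over which the likelihood is
maximized.

\section{Preliminary results}\label{sec:prelim}

The parameter $\theta=(\mu,\sigma,\alpha,\beta)$ ranges over
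\[
 \Theta=\R\times(0,\infty)\times(0,2)\times(-1,1),
\]
the interior of the $(M_0)$ parameter space. The law $P_\theta$ has ch.f.\
$\varphi=e^{\psi}$, where for $t>0$
\begin{equation}\label{psi}
\begin{split}
 \psi(t;\theta)&=-(\sigma t)^\alpha+i\mu t+i\beta\,w_\alpha(\sigma t),\\
 w_\alpha(s)&=
 \begin{cases}
  (s^\alpha-s)\tan(\pi\alpha/2), & \alpha\ne1,\\
  -(2/\pi)\,s\log s, & \alpha=1.
 \end{cases}
\end{split}
\end{equation}
The function $\tau(\alpha)=(\alpha-1)\tan(\pi\alpha/2)$, with
$\tau(1)=-2/\pi$, is analytic and has no zero on $(0,2)$. The two cases are
thus one formula, which is smooth in $\alpha$:
\begin{equation}\label{w}
 w_\alpha(s)=\tau(\alpha)\,(\log s)\int_0^1 s^{1+v(\alpha-1)}\,dv .
\end{equation}
In particular $w_\alpha(s)=0$ exactly when $s=1$. The density of $P_\theta$ is
\begin{equation}\label{inv}
 f(x;\theta)=\frac1\pi\re\int_0^\infty e^{-itx}\varphi(t;\theta)\,dt
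 =\frac1\sigma f\Big(\frac{x-\mu}{\sigma};0,1,\alpha,\beta\Big).
\end{equation}
The only fact about stable laws that we quote is their L\'evy--Khintchine
representation: $P_\theta$ is infinitely divisible and its L\'evy measure has
the density
\begin{equation}\label{levy}
 \nu_\theta(u)=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi}\,
 \frac{\sigma^\alpha(1+\beta\sign u)}{|u|^{1+\alpha}},\qquad u\neq0
\end{equation}
(see \cite[Section XVII.3]{feller} or \cite[Section 3]{janson}).

We write $\br{x}=1+|x|$, and $B(\theta,h)$ for the closed ball in $\R^4$ with
center $\theta$ and radius $h$. The symbols $\nabla$, $\nabla^2$ and
$\partial^\kappa$, where $\kappa$ is a multi-index (possibly $0$), always
refer to $\theta$. In estimates over a compact set $K\subset\Theta$, the
letter $c$ denotes positive constants which may change from line to line. They
may depend on $K$ and on the chosen exponents and orders of differentiation,
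but not on $\theta\in K$ or on the variables $x,t,r$.

\subsection{Behavior of the density}

\begin{lemma}\label{lem:f}
The density is infinitely differentiable in $\theta$, and its derivatives are
continuous in $(x,\theta)$. Let $K\subset\Theta$ be compact and
$0<a<\min_K\alpha$. Then for $\theta\in K$, $x\in\R$ and $r>0$,
\begin{align}
 |\partial^\kappa f(x;\theta)|&\le c\quad\text{for each }\kappa,\label{bdd}\\
 P_\theta(|X|\ge r)&\le c\,r^{-a},\label{tail}\\
 \int_K f(x;\vartheta)\,d\vartheta&\le c\,\br{x}^{-1-a},\label{avg}\\
 f(x;\theta)&\ge c^{-1}\br{x}^{-1-\alpha}.\label{low}
\end{align}
\end{lemma}

\begin{proof}
\emph{Smoothness and \eqref{bdd}.}
Put $s=\sigma t$. By \eqref{psi} and \eqref{w}, $\partial^\kappa\psi$ is a
finite sum of terms $s^p\log^j s$, some of them averaged over $v$, with $p$
between $1$ and $\alpha$ and with coefficients bounded on $K$. As $p$ stays in
a compact subset of $(0,2)$, we get $|\partial^\kappa\psi|\le c\br{t}^2$.
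Hence
\[
 |\partial^\kappa\varphi(t;\theta)|
 \le c\br{t}^{2|\kappa|}e^{-(\sigma t)^\alpha}
 \le c\br{t}^{2|\kappa|}e^{-t^a/c}.
\]
This bound is integrable and $K$ is arbitrary, so \eqref{inv} may be
differentiated under the integral sign, with bounded and continuous results.

\emph{Proof of \eqref{tail}.}
For $0<t\le1$ we have $|\re\psi|\le ct^a$. Since $a/2<\min(1,\alpha)$ on $K$,
\eqref{w} also gives $|\im\psi|\le ct^{a/2}$. Therefore
$1-\re\varphi\le|\re\psi|+|\im\psi|^2\le ct^a$. For $r\ge2$ the usual
truncation inequality yields
\[
 P_\theta(|X|\ge r)
 \le 2\,\E_\theta\Big[1-\frac{\sin(2X/r)}{2X/r}\Big]
 = r\int_0^{2/r}(1-\re\varphi(t;\theta))\,dt\le c\,r^{-a}.
\]
For $r<2$ the bound is trivial.

\emph{Proof of \eqref{avg}.}
Let $M$ bound $|\mu|$ and $\sigma$ on $K$. By \eqref{bdd} we may assume that
$r:=|x|/(2M)\ge1$. Fix $\mu,\alpha,\beta$ and substitute $y=(x-\mu)/\sigma$.
By \eqref{inv} and \eqref{tail}, the latter applied to the parameters
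$(0,1,\alpha,\beta)$,
\[
 \int_0^M f(x;\mu,\sigma,\alpha,\beta)\,d\sigma
 \le\int_{|y|\ge r}f(y;0,1,\alpha,\beta)\,\frac{dy}{|y|}\le c\,r^{-1-a}.
\]
Now integrate over the bounded set of $(\mu,\alpha,\beta)$ which occur in $K$.

\emph{Proof of \eqref{low}.}
Consider the probability density $q(u)=(\alpha/2)\br{u}^{-1-\alpha}$. By
\eqref{levy} there is $\lambda>0$, depending only on $K$, with
$\nu_\theta\ge\lambda q$. Splitting the L\'evy density as
$(\nu_\theta-\lambda q)+\lambda q$, we realize $X\sim P_\theta$ as
\[
 X=Y+U_1+\dots+U_N,
\]
where $Y,N,U_1,U_2,\dots$ are independent, $N$ is Poisson with mean $\lambda$,
and each $U_j$ has density $q$. As $\theta$ ranges over $K$, the laws of $X$
are tight by \eqref{tail}, and those of $U_1$ are tight because
$P(|U_1|\ge r)\le(1+r)^{-a}$. The law of $N$ is fixed, so the laws of
$Y=X-\sum_{j\le N}U_j$ are tight too. Choose $R$ with $P(|Y|\le R)\ge1/2$ for
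all $\theta\in K$. Keeping only the event $\{N=1,\,|Y|\le R\}$, we find
\[
 f(x;\theta)\ge\tfrac12\lambda e^{-\lambda}q(|x|+R)
 \ge c^{-1}\br{x}^{-1-\alpha}
\]
for almost every $x$, and by continuity for every $x$.
\end{proof}

\subsection{Behavior of the score functions and their derivatives}

We combine \eqref{bdd} and \eqref{avg} by means of the following classical
inequality.

\begin{lemma}\label{lem:interp}
Let $g$ be smooth near $B=B(\theta,h)\subset\R^4$ and let $m>|\kappa|$ be an
integer. Then, with a constant $c_m$ depending only on $m$,
\[
 h^{|\kappa|}\,|\partial^\kappa g(\theta)|
 \le c_m\Big(h^{-4}\int_B|g|
 +h^m\max_{|\gamma|=m}\sup_B|\partial^\gamma g|\Big).
\]
\end{lemma}

\begin{proof}
By translation and scaling, take $\theta=0$ and $h=1$. Let $T$ be the Taylor
polynomial of $g$ at $0$ of order $m-1$. On the finite-dimensional space of
polynomials of degree less than $m$, every linear functional is bounded for
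the $L^1(B)$ norm. Thus
\[
 |\partial^\kappa g(0)|=|\partial^\kappa T(0)|\le c_m\int_B|T|
 \le c_m\int_B|g|+c_m\int_B|g-T|,
\]
and Taylor's formula bounds the last term.
\end{proof}

Let $\ell(x;\theta)=\log f(x;\theta)$. By Lemma \ref{lem:f} it is finite and
smooth in $\theta$.

\begin{proposition}\label{prop:score}
For every compact $K\subset\Theta$, every $\kappa$ and every $\varepsilon>0$,
\begin{equation}\label{key}
 |\partial^\kappa f(x;\theta)|\le c\,\br{x}^{-1-\alpha+\varepsilon},
 \qquad
 |\partial^\kappa\ell(x;\theta)|\le c\,\br{x}^{\varepsilon},
 \qquad x\in\R,\ \theta\in K.
\end{equation}
Consequently, for every $\theta_0\in\Theta$,
\begin{equation}\label{env}
 \int_\R\sup_{\theta\in K}|\partial^\kappa f(x;\theta)|\,dx<\infty,
 \qquad
 \E_{\theta_0}\Big[\sup_{\theta\in K}|\partial^\kappa\ell(X;\theta)|^2\Big]
 <\infty.
\end{equation}
\end{proposition}

\begin{proof}
Put $\delta=\varepsilon/(|\kappa|+5)$ and fix an integer $m>|\kappa|$ with
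$m\delta\ge3$. Covering $K$ by finitely many small balls, we may assume that
$K=B(\theta_*,\rho)$, that $K^+=B(\theta_*,2\rho)$ lies in $\Theta$, and that
$a<\alpha<a+\delta$ on $K^+$ for some $a>0$. For $\theta\in K$ apply Lemma
\ref{lem:interp} to $g=f(x;\cdot)$ with $h=\rho\br{x}^{-\delta}$. Since
$B(\theta,h)\subset K^+$, the bounds \eqref{avg} and \eqref{bdd} for $K^+$
give
\[
 |\partial^\kappa f(x;\theta)|
 \le c\,\br{x}^{|\kappa|\delta}\big(\br{x}^{4\delta-1-a}+\br{x}^{-3}\big)
 \le c\,\br{x}^{(|\kappa|+4)\delta-1-a}
 \le c\,\br{x}^{-1-\alpha+\varepsilon}.
\]
This is the first bound in \eqref{key}. By \eqref{low}, each ratio
$\partial^\gamma f/f$ is then $O(\br{x}^\eta)$ for every $\eta>0$, uniformly
on $K$. For $\kappa\neq0$ the function $\partial^\kappa\ell$ is a polynomial
in these ratios, which gives the second bound. For $\kappa=0$ use
$c^{-1}\br{x}^{-3}\le f\le c$. Finally, \eqref{env} follows from \eqref{key}
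with small $\varepsilon$ and from \eqref{tail}.
\end{proof}

\section{Consistency and asymptotic normality of MLE}\label{sec:main}

Let $X,X_1,X_2,\dots$ be i.i.d.\ with law $P_{\theta_0}$. Define
\[
 L_n(\theta)=\frac1n\sum_{k=1}^n\ell(X_k;\theta),\qquad
 L(\theta)=\E_{\theta_0}[\ell(X;\theta)],
\]
and let $I_\theta=\E_\theta[\nabla\ell(X;\theta)\nabla\ell(X;\theta)^\top]$ be
the Fisher information matrix. Both $L(\theta)$ and $I_\theta$ are finite by
\eqref{env}.

\begin{theorem}\label{thm:main}
Let $C\subset\Theta$ be any compact set containing $\theta_0$, and let
$\hat\theta_n$ be a measurable maximizer of $L_n$ over $C$.
\begin{enumerate}
\item[(i)] $\hat\theta_n\to\theta_0$ almost surely.
\item[(ii)] $I_{\theta_0}$ is positive definite. If $\theta_0$ is an interior
point of $C$, then
\begin{equation}\label{an}
 \sqrt n\,(\hat\theta_n-\theta_0)
 =I_{\theta_0}^{-1}\frac1{\sqrt n}\sum_{k=1}^n\nabla\ell(X_k;\theta_0)+o_P(1)
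 \ \xrightarrow{\ d\ }\ N(0,I_{\theta_0}^{-1}).
\end{equation}
\end{enumerate}
\end{theorem}

This is Theorem 3.1 of \cite{matsui}, with almost sure convergence in (i).
That $\theta_0$ is interior to $C$ is not written in the statement there, but
enters the proof through the inner point hypothesis of
\cite[Lemma 3.3]{matsui}. Some such condition is necessary, as
$C=\{\theta_0\}$ shows. So that no case is lost, Lemma \ref{lem:bdry}
determines all compact sets $C$ for which \eqref{an} is true and proves it for
each of them.

Besides the central limit theorem we use only the uniform strong law of large
numbers (\cite[Theorem 2]{jennrich}; see also \cite[Example 19.8]{vdv}).

\begin{lemma}\label{lem:ulln}
Let $K\subset\R^4$ be compact, and let $g(x,\theta)$ be measurable in $x$ and
continuous in $\theta\in K$, with $\E[\sup_K|g(X,\theta)|]<\infty$. Then
$\E[g(X,\theta)]$ is continuous in $\theta$, and almost surely
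$n^{-1}\sum_{k\le n}g(X_k,\theta)$ converges to it uniformly on $K$.
\end{lemma}

By \eqref{env} the lemma applies to every $\partial^\kappa\ell$ on every
compact subset of $\Theta$.

\begin{proof}[Proof of consistency]
The law $P_\theta$ determines $\psi$, the continuous logarithm of its ch.f.\
with $\psi(0+)=0$. In \eqref{psi} the real part determines $\sigma$ and
$\alpha$. The imaginary part determines $\mu$ at $t=1/\sigma$, and then
$\beta$ at any other $t>0$. Thus $P_\theta\ne P_{\theta_0}$ for
$\theta\ne\theta_0$, and Jensen's inequality gives $L(\theta)<L(\theta_0)$.
By Lemma \ref{lem:ulln}, $L$ is continuous and
\[
 0\le L(\theta_0)-L(\hat\theta_n)\le2\sup_C|L_n-L|\to0\quad\text{a.s.}
\]
Hence $\theta_0$ is almost surely the only limit point of $(\hat\theta_n)$ in
the compact set $C$.
\end{proof}

\begin{proof}[Proof of asymptotic normality]
Write $I=I_{\theta_0}$. By \eqref{env} we may differentiate
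$\varphi(t;\theta)=\int e^{itx}f(x;\theta)\,dx$ in $\theta$ under the integral
sign. At $t=0$ this gives $\int\nabla f\,dx=0$ and $\int\nabla^2f\,dx=0$, that
is,
\begin{equation}\label{ident}
 \E_{\theta_0}[\nabla\ell(X;\theta_0)]=0,\qquad
 \E_{\theta_0}[\nabla^2\ell(X;\theta_0)]=-I.
\end{equation}

Suppose that $b^\top Ib=0$ for some $b\in\R^4$. Then
$b^\top\nabla f(x;\theta_0)=0$ for almost every $x$. Hence
$b^\top\nabla\varphi(t;\theta_0)=0$, and so $b^\top\nabla\psi(t;\theta_0)=0$,
for all $t>0$. With $\theta_0=(\mu,\sigma,\alpha,\beta)$, the real part reads
\[
 (\sigma t)^\alpha\{b_2\alpha/\sigma+b_3\log(\sigma t)\}=0,
\]
whence $b_2=b_3=0$. The imaginary part is then
$b_1t+b_4w_\alpha(\sigma t)=0$. Taking $t=1/\sigma$ gives $b_1=0$, and any
other $t$ gives $b_4=0$. Thus $I$ is positive definite.

By \eqref{ident} and the central limit theorem,
\begin{equation}\label{clt}
 Z_n:=I^{-1}\sqrt n\,\nabla L_n(\theta_0)\xrightarrow{\ d\ }N(0,I^{-1}).
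\end{equation}
By \eqref{ident} and Lemma \ref{lem:ulln}, almost surely
\begin{equation}\label{hess}
 \sup_{\theta\in B(\theta_0,r_n)}|\nabla^2L_n(\theta)+I|\to0
 \quad\text{for all sequences } r_n\to0 .
\end{equation}
If $\theta_0$ is interior to $C$, then by consistency so is $\hat\theta_n$ for
large $n$, almost surely. In that case $\nabla L_n(\hat\theta_n)=0$, so that
\[
 IZ_n=J_n\sqrt n\,(\hat\theta_n-\theta_0),\qquad
 J_n=-\int_0^1\nabla^2L_n\big(\theta_0+v(\hat\theta_n-\theta_0)\big)\,dv.
\]
Since $J_n\to I$ almost surely by \eqref{hess}, \eqref{an} follows from
\eqref{clt}.
\end{proof}

\section{Discussion}\label{sec:disc}

For a fixed $\theta$ the bounds of \cite[Lemma 2.1]{matsui} are sharper than
\eqref{key}. They have powers of $\log|x|$ in place of $\br{x}^\varepsilon$,
and they gain a factor $|x|^{-1}$ for each derivative in $\mu$. We do not
recover these refinements, and the theorem does not need them. What it needs
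is uniformity in $\theta$. Near $\alpha=1$ this is delicate if one passes
through the $(B)$ form, since the conversion involves $\tan(\pi\alpha/2)$,
whereas here every estimate is uniform from the start. Moreover, \eqref{key}
covers all orders at once. This is why a Taylor expansion of the score
suffices in Section \ref{sec:main}, in place of differentiability in quadratic
mean and the empirical process theory behind \cite[Theorem 5.39]{vdv}, which
is used in \cite{matsui}.

Like the original theorem, our result says nothing about the boundary of the
parameter space. The constant $\lambda$ in the proof of \eqref{low} tends to
zero as $\alpha\to2$ or $\beta\to\pm1$, and the constants in \eqref{bdd}
diverge as $\alpha\to0$. What is known in these cases is surveyed in
\cite[Section 5]{matsui}.

\appendix
\section{A technical lemma on the compact set}

The following complement is not used above. Its proof is the projection
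argument of Chernoff \cite{chernoff}.

\begin{lemma}\label{lem:bdry}
Let $C\subset\Theta$ be any compact set containing $\theta_0$, and put
$C_n=\sqrt n\,(C-\theta_0)$. If
\begin{equation}\label{thick}
 \dist(z,C_n)\to0\quad\text{for every }z\in\R^4,
\end{equation}
then \eqref{an} holds. Otherwise $\sqrt n\,(\hat\theta_n-\theta_0)$ does not
converge in law to $N(0,I_{\theta_0}^{-1})$.
\end{lemma}

\begin{proof}
Put $\hat z_n=\sqrt n\,(\hat\theta_n-\theta_0)\in C_n$. If $\hat z_n$ has a
nondegenerate normal limit, then each open ball contains $\hat z_n$ with
positive probability for all large $n$, and hence meets $C_n$. This gives
\eqref{thick}.

Conversely, assume \eqref{thick}. The convergence there is uniform on bounded
sets, since distance functions are $1$-Lipschitz. Let $z_n^*$ be a point of
$C_n$ nearest to $Z_n$, say the first in lexicographic order. By \eqref{clt},
$z_n^*=Z_n+o_P(1)$. Write $\|z\|^2=z^\top Iz$. For any random $z_n\in C_n$
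with $z_n=o_P(\sqrt n)$, Taylor's formula and \eqref{hess} give
\[
 2n\{L_n(\theta_0+z_n/\sqrt n)-L_n(\theta_0)\}
 =\|Z_n\|^2-\|z_n-Z_n\|^2+o_P(1)\|z_n\|^2 .
\]
By consistency we may take $z_n=\hat z_n$, for which the left side is
nonnegative. Thus $(1-o_P(1))\|\hat z_n\|^2\le2\|\hat z_n\|\,\|Z_n\|$, and
$\hat z_n=O_P(1)$. As $\hat z_n$ maximizes the left side over $C_n$,
comparison with $z_n^*$ now gives
\[
 \|\hat z_n-Z_n\|^2\le\|z_n^*-Z_n\|^2+o_P(1)=o_P(1).\qedhere
\]
\end{proof}

\end{document}
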